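# HIGH-DIMENSIONAL SEMI-SUPERVISED LEARNING: LIMITS OF OPTIMAL INFERENCE BEYOND THE MEAN AND VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many unlabeled observations are needed for optimal inference on a parameter of the response distribution. The data are $n$ labeled and $m\gtrsim n$ unlabeled observations from an $s$-sparse linear model with independent errors. The design and error laws are unknown and sub-Gaussian, $p\ge s^{2+c}$, and $s\log p=o(n)$. Among equal-tailed confidence intervals that are valid over this model, we find the shortest asymptotic length, with its exact constant, at a standard Gaussian design with Gaussian errors. The corresponding variance is a step function of $m$, with steps at $m\asymp n^2(s\log p/n)^{j+1}$, $j\ge1$. We determine it away from the steps. The steps all vanish exactly when the influence function is at most quadratic, as it is for the mean and the variance. For any other parameter, the smallest variance is attained when $m\gg(s\log p)^2$ and is unattainable when $m\ll(s\log p)^2$. Assuming that sparse PCA is hard, we also find the best variance attainable in polynomial time, for $s=n^\gamma$ with $1/2<\gamma<2/3$ and polynomial $p\ge n^5$. The threshold then moves from about $s^2$ to about $s^4/n$.

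Keywords: Cumulants, Efficiency bound, Sparse PCA, Unlabeled data.

## 1. INTRODUCTION

In many studies covariates are cheap and responses are expensive. The mean and variance of the response are seldom the only quantities of interest. A practitioner may also want the skewness of a cost, or the probability that a biomarker exceeds a threshold. It is then important to know how much unlabeled data to collect.

For the first two moments, Zhang and Bradic (2019) gave a simple answer. The asymptotic variances of their estimators depend on the sample sizes only through $\lim n/m$, as long as the regression slope is estimated consistently. With the Lasso this allows any sparsity $s=o(n/\log p)$, and the benefit of unlabeled data saturates once $m\gg n$. They left higher moments for future work.

We show that this description of optimal inference stops at the second moment. We work in a sparse linear model with independent errors and unknown sub-Gaussian design and error laws. We require equal-tailed intervals to be valid throughout that model, and we measure their length when the design is standard Gaussian and the errors are Gaussian. For $p\ge s^{2+c}$, and away from the thresholds, the optimal variance is
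$$
V_0+\sum_{j\ge1}D_j\,\mathbb 1\Big\{m\ll n^2\Big(\frac{s\log p}{n}\Big)^{j+1}\Big\},
$$
with explicit constants $V_0$ and $D_j\ge0$. For the mean and variance every $D_j$ is zero. The $r$-th cumulant, $r\ge3$, has $r-1$ positive steps, and the distribution function at a point has infinitely many. When every step is counted, we obtain the bound that holds with no model at all.

The steps have a simple cause. A sparse combination of the covariates can depend slightly on the linear predictor without the unlabeled sample revealing it. The same combination can enter the response with a coefficient too small for the labeled sample to reveal. Together these perturbations imitate errors whose $j$-th conditional moment depends on the predictor, although the true errors are independent of it.

Such a combination can also be statistically detectable but hard to find. For $s=n^\gamma$ with $1/2<\gamma<2/3$, polynomial $p\ge n^5$, and under a hardness assumption for sparse PCA, we compute exactly how much variance this adds for polynomial-time procedures.

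### 1.1. Related Work

Zhang et al. (2019) developed semi-supervised inference for the mean, and Kim et al. (2024) obtained model-free efficiency bounds for U-statistics. Chakrabortty et al. (2022) treated quantiles with high-dimensional covariates. These works do not exploit independence of the errors. In fixed dimension, Müller (2009) showed how to use independence efficiently when responses are missing, and our $V_0$ is a bound of that type. To our knowledge, it was not known when such a bound survives in high dimensions, or what replaces it otherwise.

The closest lower bounds concern a regression coefficient. Cai and Guo (2017) and Javanmard and Montanari (2018) perturb the slope and the design covariance on a common random support. They show that root-$n$ inference fails beyond sparsity $\sqrt n/\log p$. Chen and Zhang (2023) and Ying et al. (2026) use unlabeled data for coefficient inference. We borrow the joint perturbation, but ours is non-Gaussian and of arbitrary order. In our problem the rate is always root-$n$, and the result concerns the constant.

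Our second-moment calculation combines the random-support argument of Ingster et al. (2010) with the Hermite expansion for hidden directions of Diakonikolas et al. (2017). Checking moments of the design before relying on them is an idea from testable learning (Rubinfeld and Vasilyan, 2023).

### 1.2. Notation

Let $N=n+m$, $\omega_n=n/N$ and $\rho=s\log p/n$. We write $x\ll y$ if $x/y\to0$. The constant $C$ does not depend on $n,m,p,s$ and may vary between lines. The monic Hermite polynomials are $\mathrm{He}_r$, and $H_r=\mathrm{He}_r/\sqrt{r!}$. The joint cumulant of $a$ copies of $A$ and $j$ copies of $A'$ is $\kappa_{aj}(A,A')$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. We fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$.

### 1.3. Organization

Section 2 constructs the intervals. Section 3 gives the optimal variance, and Section 4 gives its polynomial-time counterpart. Section 5 discusses the scope of the results. Proofs are in Appendix A.

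## 2. EFFICIENT ESTIMATION BEYOND THE VARIANCE

We observe $n$ independent copies of $(X,Y)\sim P$ and, independently, $m$ copies of $X\in\mathbb R^p$. The parameter is
$$
\psi(P)=\Psi\big(\mathbb E_P\varphi(Y)\big).
$$
Here $\varphi:\mathbb R\to\mathbb R^d$ is a fixed measurable function of polynomial growth, and $\Psi:\mathbb R^d\to\mathbb R$ is a fixed, twice continuously differentiable function. This covers moments, cumulants and $P(Y\le y)$. The supervised influence function is
$$
h_P(Y)=\nabla\Psi(\mathbb E_P\varphi)^\top\{\varphi(Y)-\mathbb E_P\varphi\}.
$$

**Condition 1.** *The law $P$ lies in the class $\mathcal P$ defined as follows, for a fixed constant $B$. We have $Y=\beta^\top X+\varepsilon$, where $\varepsilon$ includes the intercept and is independent of $X$, and*
$$
\|\beta\|_0\le s,\quad \|\beta\|_2\le B,\quad \sup_{\|u\|_2=1}\|u^\top X\|_{\psi_2}\le B,\quad \|\varepsilon\|_{\psi_2}\le B,
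$$
$$
\lambda_{\min}(\operatorname{Cov}X)\ge 1/B,\qquad \operatorname{Var}\varepsilon\ge 1/B .
$$

**Condition 2.** *As $n,p\to\infty$, we have $n/m\to\tau<\infty$ and $\rho\to0$. Moreover $s\ge2$ and $p\ge s^{2+c}$ for a constant $c>0$.*

We write $\omega=\lim\omega_n=\tau/(1+\tau)$. A sequence of possibly randomized intervals $[\psi^-,\psi^+]$ is *honest* if
$$
\limsup_n\sup_{P\in\mathcal P}P\{\psi^+<\psi(P)\}\le\frac\alpha2,\qquad
\limsup_n\sup_{P\in\mathcal P}P\{\psi^->\psi(P)\}\le\frac\alpha2 .
$$
The Wald interval of any estimator whose studentized version is uniformly asymptotically standard normal is honest.

### 2.1. Cumulants as control variates

Set aside pilot samples of $n_0=\lceil\pi_nn\rceil$ labeled and $m_0=\lceil\pi_nm\rceil$ unlabeled observations, where $\pi_n\to0$ slowly. Fit the Lasso to differences of disjoint pairs of labeled pilot observations, with penalty a large constant times $\sqrt{\log p/n_0}$. Keep its $s$ largest entries and project onto the ball of radius $B$. Call the result $\widehat\beta$.

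Condition on the pilot samples, and put $M=\widehat\beta^\top X$ and $R=Y-M$. Cumulants add over independent random vectors, so
$$
\kappa_{aj}(M,R)=\kappa_{aj}\big(M,(\beta-\widehat\beta)^\top X\big),\qquad a\ge1. \tag{1}
$$
The right side is homogeneous of degree $j$ in the estimation error. It vanishes if $X$ is Gaussian and $a+j\ge3$. Whenever we can verify that it is $o(n^{-1/2})$, its sample version can serve as a control variate.

Fix an integer $L\ge3$ and a set $\mathcal J\subseteq\{1,2,\dots\}$ of degrees that we will not use. The control variates are indexed by
$$
\mathcal D=\{(a,j):a,j\ge1,\ 3\le a+j\le L,\ j\notin\mathcal J\}.
$$

### 2.2. Checking the design

For each set of $2s$ coordinates, take a $1/2$-net of its unit sphere with at most $5^{2s}$ points. Let $\mathcal U$ be the union of these nets, so that $\log|\mathcal U|\le Cs\log p$. For $(a,j)\in\mathcal D$ and $u_1,\dots,u_j\in\mathcal U$, consider the joint cumulant
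$$
\kappa\big(\underbrace{M,\dots,M}_{a},\,u_1^\top X,\dots,u_j^\top X\big). \tag{2}
$$
Estimate it from the unlabeled pilot sample by replacing each moment with its median-of-means estimate on $K=\lceil8(L+1)\log|\mathcal U|\rceil$ blocks. Set $\Gamma=1$ if all these estimates have absolute value at most
$$
\vartheta=C_1\sqrt{\log|\mathcal U|/m_0},
$$
and $\Gamma=0$ otherwise. Here $C_1$ is a large constant depending on $B$ and $L$.

### 2.3. Asymptotic inference

With $\sigma_Y^2=\operatorname{Var}Y$, define
$$
c_r=\sigma_Y^{-r}\,\mathbb E\big[h_P(Y)\,\mathrm{He}_r\{(Y-\mathbb EY)/\sigma_Y\}\big],\qquad 1\le r\le L.
$$
These numbers are bounded over $\mathcal P$. Let $\widehat c_r$ be their plug-in estimates from the labeled pilot sample, truncated at such a bound.

All remaining quantities use the non-pilot data. Let $\bar\varphi$ be the sample mean of $\varphi(Y)$, and let $\widehat\kappa_{aj}$ be the plug-in cumulants of $(M,R)$ in the labeled data. Let $\widetilde\kappa_{a}$ be the $a$-th plug-in cumulant of $M$ in the pooled labeled and unlabeled data. Our estimator is
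$$
\widehat\psi=\Psi(\bar\varphi)-\sum_{a=1}^L\frac{\widehat c_a}{a!}(\widehat\kappa_{a0}-\widetilde\kappa_{a})
-\Gamma\sum_{(a,j)\in\mathcal D}\frac{\widehat c_{a+j}}{a!\,j!}\,\widehat\kappa_{aj}. \tag{3}
$$
Let $\widehat V$ be the plug-in estimate of its delta-method variance, which is displayed in (8). For a small fixed $\eta>0$, we report
$$
\widehat\psi\pm z\sqrt{(\widehat V+\eta)/n}. \tag{4}
$$

## 3. ASYMPTOTIC THEORY

We compare honest intervals at the following laws.

**Condition 3.** *Under $P_0$, we have $X\sim\mathcal N(0,I_p)$ and $Y=\theta+\beta^{*\top}X+\sigma Z$, where $Z\sim\mathcal N(0,1)$ is independent of $X$. Here $\|\beta^*\|_0\le s/2$ and $\|\beta^*\|_2=b$. The numbers $\theta$, $b>0$ and $\sigma>0$ are fixed, and $B$ is sufficiently large in terms of them.*

The *optimal variance* $V^*$ is the infimum of all $v$ for which some honest sequence satisfies
$$
P_0\big\{\psi^+-\psi^-\le2z\sqrt{v/n}\big\}\to1. \tag{5}
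$$

Put $U=\beta^{*\top}X/b$ and $h=h_{P_0}$. Expand
$$
h(Y)=\sum_{r\ge1}h_rH_r\Big(\frac{Y-\theta}{\sigma_Y}\Big)=\sum_{a+j\ge1}h_{aj}H_a(U)H_j(Z).
$$
The addition formula for Hermite polynomials gives
$$
h_{aj}=h_{a+j}\binom{a+j}{j}^{1/2}\frac{b^a\sigma^j}{\sigma_Y^{a+j}}. \tag{6}
$$
Define
$$
V_0=\omega\sum_{a\ge1}h_{a0}^2+\sum_{j\ge1}h_{0j}^2+h_{11}^2,\qquad
D_j=\sum_{a\ge1,\ a+j\ge3}h_{aj}^2,\qquad
V(\mathcal J)=V_0+\sum_{j\in\mathcal J}D_j .
$$

**Theorem 1.** *Let Conditions 1–3 hold. Let $J\in\{0,1,\dots,\infty\}$ be such that*
$$
m\ll n^2\rho^{\,j+1}\quad\text{for }1\le j\le J,\qquad m\gg n^2\rho^{\,j+1}\quad\text{for }j>J.
$$
*Then $V^*=V_0+\sum_{j=1}^JD_j$.*

Theorem 1 follows from the upper bound in Section 3.2 and the lower bound in Section 3.3.

### 3.1. Consequences

By (6), $D_j>0$ if and only if $h_r\ne0$ for some $r\ge\max(3,j+1)$. This gives the following characterization.

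**Corollary 1.** *The variance in Theorem 1 is the same for all $J$ if and only if $h$ equals a polynomial of degree at most two almost everywhere. In every other case, $V^*=V_0$ when $m\gg(s\log p)^2$, and $V^*\ge V_0+D_1>V_0$ when $m\ll(s\log p)^2$.*

*The mean and variance.* Here $V^*$ equals $\sigma^2+\omega b^2$ and $2\sigma^4+4\sigma^2b^2+2\omega b^4$, respectively. These are the Gaussian-case variances of Zhang and Bradic (2019), with $\omega$ in place of $\tau$ because we pool the covariates. When $\tau=0$, their variances cannot be improved by sparsity, by independence of the errors, or by further unlabeled data.

*Higher cumulants.* For the $r$-th cumulant, $r\ge3$, the only nonzero coefficient satisfies $h_r^2=r!\,\sigma_Y^{2r}$. Hence
$$
V^*=r!\Big\{\omega b^{2r}+\sigma^{2r}+\sum_{j=1}^{\min(J,\,r-1)}\binom rj b^{2(r-j)}\sigma^{2j}\Big\}.
$$
The steps can be large. For $r=3$, $\tau=0$ and $b^2=9\sigma^2$, the first step multiplies the variance by $244$.

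*The distribution function.* An indicator is not a polynomial, so every $D_j$ is positive. If $m\asymp n$, the steps occur at $s\log p\asymp n^{1/2},n^{2/3},n^{3/4},\dots$.

*Nearly linear sparsity.* Suppose $s\log p=n^{1-o(1)}$ and $m\le n^{2-c}$ for some $c>0$. Then $J=\infty$ and
$$
V^*=\mathbb E\operatorname{Var}\{h(Y)\mid X\}+\omega\operatorname{Var}\mathbb E\{h(Y)\mid X\}.
$$
This is the model-free bound (Zhang et al., 2019; Kim et al., 2024). The slope can still be estimated consistently, but independence of the errors no longer shortens any honest interval below that bound.

### 3.2. Attaining the bound

**Theorem 2.** *Let Conditions 1 and 2 hold, and suppose $m\gg n^2\rho^{\,j+1}$ for every $j\ge1$ outside $\mathcal J$. If $\pi_n\to0$ sufficiently slowly, the interval (4) is honest. Under any $P_0$ satisfying Condition 3,*
$$
\widehat V\le V(\mathcal J)+\sum_{r>L}h_r^2+o_P(1).
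$$

The procedure uses $s$ and $B$. It does not use $\theta$, $b$, $\sigma$ or $\beta^*$.

### 3.3. The lower bound

**Theorem 3.** *Let Conditions 1–3 hold. Then $V^*\ge V_0$. If $m\ll n^2\rho^{\,J+1}$ for a fixed integer $J\ge1$, then $V^*\ge V_0+D_1+\dots+D_J$.*

The bound $V_0$ holds even if the direction of $\beta$ is known. For the other terms, the proof constructs laws with dependent errors whose samples are close in total variation to mixtures of samples from $\mathcal P$. The response has the same distribution under both. An honest interval must therefore remain valid at these laws, although they lie outside the model.

## 4. POLYNOMIAL-TIME INFERENCE

The check in Section 2.2 examines exponentially many directions. Let $V^*_{\rm poly}$ be defined like $V^*$, but over intervals computable in randomized polynomial time. We count real arithmetic, square roots, uniform and Gaussian draws, and evaluations of $\varphi$, $\Psi$ and $\nabla\Psi$ at unit cost.

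**Condition 4.** *Let $k=\lfloor s/2\rfloor$ and $p_0=n^2$. Let $v=k^{-1/2}1_S$, where $S$ is a uniformly random $k$-subset of $\{1,\dots,p_0\}$. Whenever $0<\lambda\le n^{-c}\min(1,k/\sqrt N)$ for a constant $c>0$, every randomized polynomial-time test has vanishing advantage in distinguishing $N$ draws from $\mathcal N(0,I_{p_0})$ from $N$ draws from $\mathcal N(0,I_{p_0}+\lambda vv^\top)$.*

The advantage is the absolute difference of the two acceptance probabilities. Condition 4 is unproved. It is a form of the usual hardness conjecture for sparse PCA. Related statements have been derived from the planted clique conjecture by Berthet and Rigollet (2013), Gao et al. (2017), and Brennan and Bresler (2019).

**Theorem 4.** *Let Conditions 1–4 hold, with $n^5\le p\le n^{C}$ and $\beta^*$ computable in polynomial time. Let $s=n^{\gamma+o(1)}$ and $m=n^{\nu+o(1)}$, where $1/2<\gamma<2/3$ and $\nu\notin\{2\gamma,4\gamma-1\}$. Then*
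$$
V^*=V_0+D_1\mathbb 1\{\nu<2\gamma\},\qquad
V^*_{\rm poly}=V^*+D_2\mathbb 1\{\nu<4\gamma-1\}.
$$
*Condition 4 is used only for the lower bound on $V^*_{\rm poly}$.*

Since $D_2>0$ exactly when $D_1>0$, the gap occurs for every parameter whose influence function is not at most quadratic. For the third cumulant with $\tau=0$, the theorem gives the following values.

| Unlabeled sample size | $V^*$ | $V^*_{\rm poly}$ |
|---|---|---|
| $\nu<2\gamma$ (below $s^2$) | $6\sigma^6+18b^4\sigma^2$ | $6\sigma^6+18b^4\sigma^2+18b^2\sigma^4$ |
| $2\gamma<\nu<4\gamma-1$ | $6\sigma^6$ | $6\sigma^6+18b^2\sigma^4$ |
| $\nu>4\gamma-1$ (above $s^4/n$) | $6\sigma^6$ | $6\sigma^6$ |

## 5. DISCUSSION

Unlabeled observations play two roles in this problem. They estimate the distribution of the fitted values, for which $m\gg n$ is enough. They also exclude hidden dependence among the covariates, which can require $m$ close to $n^2$. The mean and variance need only the first role.

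Our intervals are valid for all laws in $\mathcal P$, but we prove their optimality only at the Gaussian laws of Condition 3. We have not determined the variance at the thresholds themselves, or the polynomial-time variance for $\gamma\ge2/3$.

## APPENDIX A. PROOFS OF THE MAIN RESULTS

We first give two lemmas used in both lower bounds.

**Lemma 1.** *If $S,S'$ are independent uniform $k$-subsets of a set of size $q$, then $\mathbb Ee^{x|S\cap S'|}\le\exp(k^2e^x/q)$ for $x\ge0$.*

*Proof.* By Theorem 4 of Hoeffding (1963), the expectation of a convex function of a hypergeometric variable is at most its binomial counterpart. Here that counterpart is $\{1+(k/q)(e^x-1)\}^k$. ∎

Next we describe local alternatives to $P_0$. All densities below are relative to standard Gaussian laws, and so are the $L^2$ and $L^4$ norms.

Fix a finite set $\mathcal J$. A *direction* consists of a number $c_*$ and bounded continuous functions $f$, $g_0$ and $(g_j)_{j\in\mathcal J}$, each piecewise linear with finitely many pieces. We require $f$ and $g_0$ to have Gaussian mean zero. Suppose a pair $(U,F)$ has density $\bar\ell$, that $U$ has marginal density $1+\omega_nf/\sqrt n$, and that
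$$
\sqrt n(\bar\ell-1)\to\omega f(U)+\sum_{j\in\mathcal J}g_j(U)H_j(F)\quad\text{in }L^4. \tag{A}
$$
Let $\zeta'$ be independent of everything else, with density $1+g_0/\sqrt n$. Define the response by
$$
Y=\theta+bU+\sigma\frac{F+F'}{\sqrt2},\qquad F'=\frac{c_*U}{\sqrt n}+\zeta'. \tag{B}
$$
Let $X$ equal $U\beta^*/b$ plus an independent standard Gaussian vector in the orthogonal complement of $\beta^*$. Write $\bar P$ for the resulting law of $(X,Y)$, and put $\psi_0=\psi(P_0)$.

**Lemma 2.** *The limit $\Delta=\lim\sqrt n\{\psi(\bar P)-\psi_0\}$ exists. Suppose a sequence of intervals satisfies (5), and that for every direction there is a sequence $\bar P$ as above with*
$$
\begin{aligned}
\limsup\bar P\{\psi^+<\psi_0+x/\sqrt n\}&\le\alpha/2\quad\text{for all }x<\Delta,\\
\limsup\bar P\{\psi^->\psi_0+x/\sqrt n\}&\le\alpha/2\quad\text{for all }x>\Delta.
\end{aligned} \tag{C}
$$
*Then $v\ge V(\mathcal J)$.*

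*Proof.* Put $t=c_*/\sqrt n$. The conditional density of $F'$ given $(U,F)$ is
$$
\ell'=e^{tUF'-t^2U^2/2}\{1+g_0(F'-tU)/\sqrt n\}.
$$
By dominated convergence, $\sqrt n(\ell'-1)\to c_*UF'+g_0(F')$ in $L^4$. Hence $\sqrt n(\bar\ell\ell'-1)$ converges in $L^2$ to the sum of this limit and the limit in (A).

The ratio $d\bar P/dP_0$ is the Gaussian conditional expectation of $\bar\ell\ell'$ given $U$ and $Z=(F+F')/\sqrt2$. Let $\mathcal O$ be the operator with $\mathcal OH_j=2^{-j/2}H_j$. Conditional expectation contracts $L^2$, so $\sqrt n(d\bar P/dP_0-1)\to\omega f(U)+G$ in $L^2(P_0)$, where
$$
G=\frac{c_*UZ}{\sqrt2}+(\mathcal Og_0)(Z)+\sum_{j\in\mathcal J}2^{-j/2}g_j(U)H_j(Z).
$$
The delta method now gives
$$
\Delta=\omega\,\mathbb E\{h(Y)f(U)\}+\mathbb E\{h(Y)G\}.
$$

Note that $\mathbb E(G\mid U)=0$ and $m\omega_n^2/n\to\omega(1-\omega)$. By the usual expansion of log-likelihood ratios (van der Vaart, 1998, Chapter 7), the log-likelihood ratio of the full sample converges under $P_0$ to $\mathcal N(-I/2,I)$, where
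$$
I=\|\omega f+G\|_2^2+\omega(1-\omega)\|f\|_2^2=\omega\|f\|_2^2+\|G\|_2^2 .
$$
By the Neyman–Pearson lemma, events whose $\bar P$-probability is at most $\alpha/2+o(1)$ have $P_0$-probability at most $\Phi(\sqrt I-z)+o(1)$.

Take a direction with $\Delta>0$, scaled so that $\sqrt I<z$. Apply (C) to this direction and to its negative. For $0<x<\Delta$, the interval contains both points $\psi_0\pm x/\sqrt n$ with $P_0$-probability at least $1-2\Phi(\sqrt I-z)-o(1)$. This is bounded away from zero, so (5) gives $z\sqrt v\ge\Delta$. Rescaling the direction so that $\sqrt I\uparrow z$ yields $v\ge\Delta^2/I$.

Finally, $f$ can approximate $\mathbb E\{h(Y)\mid U\}$ in $L^2$. The range of $\mathcal O$ is dense. Thus $G$ can approximate the projection of $h(Y)$ onto the closed span of
$$
UZ,\qquad H_j(Z)\ \ (j\ge1),\qquad H_a(U)H_j(Z)\ \ (a\ge1,\ j\in\mathcal J).
$$
Along these approximations both $\Delta$ and $I$ tend to $V(\mathcal J)$. This proves the claim, which is trivial if $V(\mathcal J)=0$. ∎

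**Proof of Theorem 1.** Apply Theorem 2 with $\mathcal J=\{j:1\le j\le J\}$, and let $L\to\infty$ and $\eta\to0$. Theorem 3 gives the reverse inequality. When $J=\infty$, apply Theorem 3 to every finite integer. ∎

**Proof of Theorem 2.** Choose $\pi_n\to0$ so slowly that $\rho/\pi_n\to0$ and $n^2(\rho/\pi_n)^{j+1}/m\to0$ for all $(a,j)\in\mathcal D$.

*Step 1: the pilot samples.* The paired differences follow a centered linear model with sub-Gaussian design and errors, and $n_0\gg s\log p$. Two events therefore have probability tending to one uniformly over $\mathcal P$. The design satisfies a restricted eigenvalue condition with a fixed positive constant (Rudelson and Zhou, 2013). By Bernstein's inequality, the empirical inner product of each covariate with the errors is at most $C\sqrt{\log p/n_0}$.

On these events the Lasso has $\ell_2$ error at most $C\sqrt{s\log p/n_0}$ (Bickel et al., 2009). Keeping $s$ entries at most doubles the error, and projection does not increase it. Hence
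$$
\|\widehat\beta-\beta\|_2^2\le C\rho/\pi_n. \tag{7}
$$

Given $\widehat\beta$, the cumulants (2) involve the means of at most $(L+1)^2|\mathcal U|^L$ products, each of variance at most $C$. By the inequalities of Chebyshev and Hoeffding, each median-of-means estimate has error at most $C\sqrt{K/m_0}$, except with probability $e^{-K/8}$. The total failure probability is at most $(L+1)^2/|\mathcal U|\to0$.

Cumulants are fixed polynomials in these bounded moments, and $K/m_0\to0$. So for large $C_1$, all the cumulants (2) are estimated to within $\vartheta$. Call the pilot samples *good* if this and (7) hold. They are good with probability tending to one, uniformly over $\mathcal P$.

*Step 2: the bias.* Suppose the pilot samples are good and $\Gamma=1$. Then every cumulant (2) has absolute value at most $2\vartheta$. The vector $\beta-\widehat\beta$ is $2s$-sparse, so it lies in $2\|\beta-\widehat\beta\|_2\operatorname{conv}(\mathcal U)$. By (1) and multilinearity, for $(a,j)\in\mathcal D$,
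$$
n\,\kappa_{aj}(M,R)^2\le Cn\vartheta^2\|\beta-\widehat\beta\|_2^{2j}\le C\frac{n^2}{m}\Big(\frac{\rho}{\pi_n}\Big)^{j+1}\to0 .
$$
Thus (3), evaluated at the population moments, equals $\psi(P)+o(n^{-1/2})$. If $\Gamma=0$ it equals $\psi(P)$ exactly.

*Step 3: honesty.* Take any sequence of laws in $\mathcal P$ and any sequence of good pilot samples, and condition on the latter. Let $n_1$ and $N_1$ be the labeled and total non-pilot sample sizes, and put $\omega_n'=n_1/N_1$. Each moment of $(\varphi(Y),M,R)$ is bounded, and so are the $\widehat c_r$. Taylor expansion gives
$$
\widehat\psi-\psi(P)=\frac1{n_1}\sum_{\text{labeled}}A(X_i,Y_i)+\frac1{N_1}\sum_{\text{all}}A'(X_i)+o_P(n^{-1/2}).
$$
Here, with $\dot\kappa_{aj}$ denoting the centered influence function of $\kappa_{aj}(M,R)$,
$$
A'=\sum_{a=1}^L\frac{\widehat c_a}{a!}\dot\kappa_{a0},\qquad
A=h_P(Y)-A'-\Gamma\sum_{(a,j)\in\mathcal D}\frac{\widehat c_{a+j}}{a!\,j!}\dot\kappa_{aj}.
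$$
The linear part has variance $v_n/n_1$, where
$$
v_n=\operatorname{Var}(A+\omega_n'A')+\omega_n'(1-\omega_n')\operatorname{Var}(A'). \tag{8}
$$
This is a continuous function of finitely many moments of $(\varphi(Y),M,R)$ and of bounded known coefficients. Its plug-in estimate from the labeled data therefore satisfies $\widehat V-v_n=o_P(1)$.

Along any subsequence on which $v_n\to v_\infty$, we have $\sqrt n\{\widehat\psi-\psi(P)\}\to\mathcal N(0,v_\infty)$ in distribution. This follows from Lyapunov's theorem, or from Chebyshev's inequality if $v_\infty=0$. Each one-sided error probability of (4) is then at most $\alpha/2+o(1)$. The sequences were arbitrary, so (4) is honest.

*Step 4: the variance at $P_0$.* All the cumulants (2) vanish under $P_0$, so $\Gamma=1$ for good pilot samples. Also $\widehat c_r\to c_r=\sqrt{r!}\,h_r/\sigma_Y^r$ in probability. By (7), the moments of $(\varphi(Y),M,R)$ converge to those of $(\varphi(Y),bU,\theta+\sigma Z)$.

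For $a+j\ge1$, the function $\dot\kappa_{aj}$ is the coefficient of $x^ay^j/(a!j!)$ in $e^{xM+yR}/\mathbb Ee^{xM+yR}$. At the limiting law it equals $b^a\sigma^j\mathrm{He}_a(U)\mathrm{He}_j(Z)$. By (6),
$$
\frac{c_{a+j}}{a!\,j!}\dot\kappa_{aj}=h_{aj}H_a(U)H_j(Z).
$$
In the limit, $A'$ consists of the terms $(a,0)$, $a\le L$, in the expansion of $h(Y)$. The function $A$ consists of all other terms outside $\mathcal D$. They are orthogonal, so (8) tends to
$$
\operatorname{Var}A+\omega\operatorname{Var}A'\le V(\mathcal J)+\sum_{r>L}h_r^2. \qquad∎
$$

**Proof of Theorem 3.** We verify (C) for every honest sequence. For $\mathcal J=\emptyset$, take $F$ standard Gaussian and independent of $U$. Then $\bar P\in\mathcal P$ for large $n$, so (C) holds and $V^*\ge V_0$.

Now let $\mathcal J=\{1,\dots,J\}$ and fix a direction.

*Step 1: alternatives inside the model.* Since $N\asymp m\ll n^2\rho^{J+1}$, we can choose $\delta>0$ with $\delta^2/\rho\to0$ so slowly that
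$$
n\delta^2+\frac{N}{n\delta^{2J}}=o(s\log p). \tag{9}
$$
The restrictions of $H_0,\dots,H_J$ to $[-1,1]$ are linearly independent. Hence there are bounded functions $q_1,\dots,q_J$ whose Gaussian inner products satisfy $\langle q_j,H_l\rangle=\mathbb 1\{j=l\}$ for $0\le l\le J$.

Let $k=\lfloor s/2\rfloor$. Call a coordinate *inactive* if it lies outside the support of $\beta^*$. For a set $S$ of $k$ inactive coordinates, put $v_S=k^{-1/2}1_S$ and $W=v_S^\top X$. Under $P_S$, let $X$ have density
$$
\ell^\circ(U,W)=1+\frac1{\sqrt n}\Big\{\omega_nf(U)+\sum_{j=1}^J\delta^{-j}g_j(U)q_j(W)\Big\}.
$$
This function has Gaussian mean one. By (9), $\|\ell^\circ-1\|_\infty^2\le C/(n\delta^{2J})\to0$, so it is a density for large $n$.

Set $F=\delta W+\sqrt{1-\delta^2}\,\zeta$, with $\zeta$ an independent standard Gaussian, and define $Y$ by (B). Then $Y$ is linear in $X$, with slope and error
$$
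\Big(1+\frac{\sigma c_*}{b\sqrt{2n}}\Big)\beta^*+\frac{\sigma\delta}{\sqrt2}v_S,\qquad
\theta+\frac{\sigma}{\sqrt2}\big(\sqrt{1-\delta^2}\,\zeta+\zeta'\big).
$$
The slope is $s$-sparse and the error is independent of $X$. The densities of $X$ and $\zeta'$ eventually lie between $1/2$ and $2$, which gives the tail and variance bounds of Condition 1. Thus $P_S\in\mathcal P$.

*Step 2: the law of $(U,F)$.* The density of $(X,F)$ is $\ell=\ell^\circ\mathcal M$, where
$$
\mathcal M=\sum_{l\ge0}\delta^lH_l(W)H_l(F)
$$
is the Mehler kernel. Integrating out $W$ gives
$$
\bar\ell=1+\frac1{\sqrt n}\Big[\omega_nf(U)+\sum_{j=1}^Jg_j(U)\Big\{H_j(F)+\sum_{l>J}\delta^{l-j}\langle q_j,H_l\rangle H_l(F)\Big\}\Big].
$$
Gaussian hypercontractivity gives $\|H_l\|_4\le3^{l/2}$, so the inner sums are $O(\delta)$ in $L^4$. Therefore (A) holds, and $U$ has the required marginal. The pair $(U,Y)$ has the same law under $P_S$ and $\bar P$. In particular, $\psi(P_S)=\psi(\bar P)$ for every $S$.

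*Step 3: the support cannot be detected.* Consider the data consisting of all the $X_i$ and the $n$ labeled $F_i$. Let $\Lambda_S$ and $\bar\Lambda$ be their densities under $P_S$ and $\bar P$. Under the standard Gaussian law, $\bar\Lambda$ is the conditional expectation of $\Lambda_S$ given the $U_i$ and $F_i$. Hence $\langle\Lambda_S,\bar\Lambda\rangle=\|\bar\Lambda\|_2^2$. For independent uniform sets $S,S'$,
$$
\|\mathbb E_S\Lambda_S-\bar\Lambda\|_2^2=\mathbb E_{S,S'}\langle\Lambda_S,\Lambda_{S'}\rangle-\|\bar\Lambda\|_2^2. \tag{10}
$$

Expand $\ell=\sum_{l\ge0}\ell_l(U,F)H_l(W)$, where $\ell_0=\bar\ell$. Under the Gaussian law, $v_S^\top X$ and $v_{S'}^\top X$ are jointly independent of $(U,F)$ and have correlation $t=|S\cap S'|/k\in[0,1]$. One labeled observation therefore contributes to $\langle\Lambda_S,\Lambda_{S'}\rangle$ the factor
$$
\sum_{l\ge0}t^l\|\ell_l\|_2^2\le\|\bar\ell\|_2^2+t\big(\|\ell\|_2^2-\|\bar\ell\|_2^2\big)\le\|\bar\ell\|_2^2\exp\big(t\|\ell-1\|_2^2\big).
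$$
The last step uses $\|\bar\ell\|_2\ge1$. The same bound holds for an unlabeled observation, with $\ell^\circ$ and $1+\omega_nf/\sqrt n$ in place of $\ell$ and $\bar\ell$. Thus
$$
\langle\Lambda_S,\Lambda_{S'}\rangle\le\|\bar\Lambda\|_2^2\,e^{t\chi},\qquad
\chi=n\|\ell-1\|_2^2+m\|\ell^\circ-1\|_2^2 .
$$

We have $\|\mathcal M-1\|_2^2=\delta^2/(1-\delta^2)$ and
$$
\|\ell-1\|_2\le\|\mathcal M-1\|_2+\|\ell^\circ-1\|_\infty\|\mathcal M\|_2 .
$$
So (9) gives $\chi=o(k\log p)$. Also $\|\bar\Lambda\|_2^2\le(1+C/n)^n(1+C\omega_n^2/n)^m\le C$. There are at least $p/2$ inactive coordinates. By Lemma 1 and $p\ge s^{2+c}$, the quantity (10) is at most
$$
C\big\{\exp\big(2k^2p^{-1+o(1)}\big)-1\big\}\to0 .
$$

The mixture over $S$ is therefore within $o(1)$ in total variation of the sample from $\bar P$. This remains true for the observed data, because (B) does not depend on $S$. Honesty at each $P_S$, together with $\psi(P_S)=\psi(\bar P)$, gives (C). Lemma 2 completes the proof. ∎

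**Proof of Theorem 4.** We have $n^2\rho^2=n^{2\gamma+o(1)}$ and $n^2\rho^3=n^{3\gamma-1+o(1)}\ll m$. The formula for $V^*$ follows from Theorem 1.

Let $\mathcal J$ contain $1$ if $\nu<2\gamma$, contain $2$ if $\nu<4\gamma-1$, and contain nothing else. We show that $V^*_{\rm poly}=V(\mathcal J)$.

*Step 1: the upper bound.* Use (4) with $\pi_n=1/\log n$ and two changes. Take $\mathcal U$ to be the signed coordinate vectors, and run the check only for pairs in $\mathcal D$ with $j\le2$. The check now involves $O(p^2)$ moments, so the procedure runs in polynomial time.

Only Step 2 of the proof of Theorem 2 changes. The vector $\beta-\widehat\beta$ lies in $\sqrt{2s}\,\|\beta-\widehat\beta\|_2\operatorname{conv}(\mathcal U)$. For $(a,j)\in\mathcal D$ with $j\le2$,
$$
n\,\kappa_{aj}(M,R)^2\le Cn\vartheta^2(s\rho/\pi_n)^j=n^{1-\nu+j(2\gamma-1)+o(1)}\to0,
$$
because $j\notin\mathcal J$. For $j\ge3$, equation (1) and the moment bounds give
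$$
n\,\kappa_{aj}(M,R)^2\le Cn\|\beta-\widehat\beta\|_2^6\le n^{3\gamma-2+o(1)}\to0 .
$$
Letting $L\to\infty$ and $\eta\to0$ gives $V^*_{\rm poly}\le V(\mathcal J)$.

If $\nu>4\gamma-1$, then $\mathcal J=\emptyset$ and Theorem 3 gives the lower bound. From now on assume $\nu<4\gamma-1$. Fix a direction, and put $g_1=0$ if $1\notin\mathcal J$.

*Step 2: alternatives inside the model.* Set
$$
\delta^2=\frac kn,\qquad \lambda_0=\frac{\sqrt n}{k},\qquad g_*=1+\sqrt2\|g_2\|_\infty,\qquad \lambda=2g_*\lambda_0 .
$$
Then $\delta^2\lambda_0=n^{-1/2}$ and $\delta^2\ll\lambda_0$. Since $\gamma>1/2$ and $\nu<4\gamma-1$, this $\lambda$ is in the range of Condition 4.

With $S$, $v_S$ and $W$ as before, define $P_S$ as follows. Let $U$ have density $1+\omega_nf/\sqrt n$, and let
$$
W\mid U\sim\mathcal N\Big(\frac{g_1(U)}{\sqrt k},\ 1+\lambda_0\{g_*+\sqrt2g_2(U)\}\Big).
$$
The component of $X$ orthogonal to $\beta^*$ and $v_S$ is independent and standard Gaussian. Put $F=\delta W+\zeta$, where $\zeta\sim\mathcal N(0,1-\delta^2(1+\lambda_0g_*))$ is independent of $X$. Define $Y$ by (B).

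The response is again linear in $X$, with an $s$-sparse slope and an independent error. The design is sub-Gaussian with an absolute constant, and its covariance tends to $I_p$ in operator norm. Hence $P_S\in\mathcal P$ for large $n$. Moreover,
$$
F\mid U\sim\mathcal N\big(g_1(U)/\sqrt n,\ 1+\sqrt2g_2(U)/\sqrt n\big).
$$
So (A) holds by dominated convergence, and $\psi(P_S)=\psi(\bar P)$.

Let $\mu_i$ and $1+\lambda_i$ be the conditional mean and variance of $W_i$. We condition on $(U_i,F_i)$ for a labeled observation, and on $U_i$ for an unlabeled one. Both conditional laws are Gaussian and do not depend on $S$.

We have $\operatorname{Var}(W\mid U)\in[1+\lambda_0,1+\lambda]$. Conditioning also on $F$ lowers this variance by $O(\delta^2)$, so $0\le\lambda_i\le\lambda$ for large $n$. Further,
$$
|\mu_i|\le C\big(\|g_1\|_\infty/\sqrt k+\delta|F_i|\big),
$$
where the last term is absent for unlabeled observations. Put $\mu=(\mu_1,\dots,\mu_N)^\top$. Since $g_1\ne0$ only when $N\ll k^2$,
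$$
\frac{\|\mu\|_2^2}{k}\le C\Big(\frac{N\|g_1\|_\infty^2}{k^2}+\frac1n\sum_{i=1}^nF_i^2\Big)=O_P(1). \tag{11}
$$

*Step 3: the reduction.* Given an instance $\xi_1,\dots,\xi_N\in\mathbb R^{p_0}$ of the problem in Condition 4, generate a data set as follows.

1. Draw all the $U_i$ and the labeled $F_i$ from the laws above, and compute $\mu_i$ and $\lambda_i$. Generate the labels by (B).
2. On the support of $\beta^*$, draw $X_i$ from the standard Gaussian law conditioned on $\beta^{*\top}X_i=bU_i$.
3. Choose a uniformly random injection of $\{1,\dots,p_0\}$ into the inactive coordinates. On its image, set $X_i$ equal to
$$
\sqrt{\lambda_i/\lambda}\,\xi_i+\sqrt{1-\lambda_i/\lambda}\,\xi_i'+\frac{\mu_i}{\sqrt k}1_{p_0},
$$
where the $\xi_i'$ are independent standard Gaussian vectors.
4. Fill all other coordinates with independent standard Gaussians.

This takes polynomial time. The variables $U_i$ and $\zeta_i'$ can be drawn by rejection sampling, stopped after $n$ trials each, at a total variation cost of $o(1)$.

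Suppose the instance is spiked, and let $S$ be the image of its support. If the shift $\mu_i/\sqrt k$ were added only on $S$, the inactive part of $X_i$ would have conditional law $\mathcal N(\mu_iv_S,I+\lambda_iv_Sv_S^\top)$. The output would then be exactly a sample from $P_S$.

The actual output differs from this sample in one respect. Among the inactive columns outside $S$, a uniformly random set of $p_0-k$ columns is shifted by $\mu/\sqrt k$. Condition on $S$, on the variables drawn in items 1 and 2, and on the columns in $S$. Without the shift, the remaining columns are independent $\mathcal N(0,I_N)$ vectors, and there are at least $p/2$ of them.

Let $T,T'$ be independent copies of the shifted set. By Lemma 1, the conditional $\chi^2$ divergence between the shifted and unshifted versions is
$$
\mathbb E\exp\big(|T\cap T'|\,\|\mu\|_2^2/k\big)-1\le\exp\big(2p_0^2e^{\|\mu\|_2^2/k}/p\big)-1 .
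$$
This is $o_P(1)$ by (11) and $p_0^2/p\le1/n$. Conditional total variation is at most one, so its expectation tends to zero. The output is therefore within $o(1)$ in total variation of a mixture of samples from the $P_S$.

If the instance is not spiked, apply the same argument to all $p_0$ shifted columns. It shows that the output is within $o(1)$ in total variation of a sample from $\bar P$.

*Step 4: conclusion.* Apply an honest polynomial-time interval to the output. For a fixed $x<\Delta$, accept if $\psi^+<\psi_0+x/\sqrt n$. For large $n$, this threshold is below $\psi(P_S)$. By honesty and Step 3, a spiked instance is accepted with probability at most $\alpha/2+o(1)$.

By Condition 4, the same bound holds for an instance without a spike. By Step 3, it then holds under $\bar P$. The lower endpoint is treated in the same way, which proves (C). Lemma 2 gives $V^*_{\rm poly}\ge V(\mathcal J)$. ∎
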